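\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage{amssymb,mathtools,mathrsfs,enumitem}

\newtheorem{proposition}{Proposition}
\newenvironment{aside}[1]{\par\medskip\noindent\textit{#1}.\enskip}{\hfill$\Diamond$\par\medskip}

\newcommand{\U}{\mathscr{U}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Rev}{Rev}

\title[AGM axioms for Accept-Desirability models]{Which AGM axioms hold for conditioning Accept-Desirability models: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Coussement, De Cooman and De Vos have associated a belief revision operator with conditioning Accept-Desirability models on abstract events.
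Under their assumptions on options and events, we give a short proof of their main result: the operator satisfies the AGM-like axioms BR1, BR2, BR3, BR5 and BR7, but can violate BR4 and BR8.
The proof writes every revision as a single closure.
For models generated by accept statements, one criterion then decides BR4 and BR8, and it confirms at once that both hold for propositional models.
It also shows that their corresponding claim for coherent full conditional previsions is false.
The model they associate with such a prevision satisfies either axiom for all events if and only if at most one state has probability zero.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The axioms of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{agm,gardenfors} describe how a set of propositions should be revised in the light of new information.
De Cooman \cite{cooman} carried them over to abstract ordered structures of belief models.
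One such structure consists of the Accept-Desirability models of Quaeghebeur, De Cooman and Hermans \cite{quaeghebeur}, which record both the uncertain rewards that a subject accepts and those she strictly prefers to the status quo.

After a first study of the narrower Desirability-Indifference models \cite{di}, Coussement, De Cooman and De Vos \cite{ad} proposed a conditioning rule for Accept-Desirability models and built a revision operator on it.
They examine seven axioms, BR1--BR5, BR7 and BR8.
Their main result is that five of these always hold \cite[Proposition~8]{ad}, while the other two, BR4 and BR8, can fail.
Most of the proof goes into BR7: each side of the required inclusion is written out in three cases, and the cases are then matched.
Two further, separate arguments are given to show that all seven axioms hold for propositional models \cite[Proposition~15]{ad} and for full conditional previsions \cite[Proposition~23]{ad}.
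We know of no other proofs of these statements.

Here we prove the main result and the propositional result in full, by a shorter route.
The statement about full conditional previsions cannot be proved, because it has a counterexample with three states, and we replace it by an exact characterisation.

Sections~\ref{sec:models} and~\ref{sec:events} fix the assumptions on models and events.
In Section~\ref{sec:conditioning} we single out the part $K_e$ of a model that is retained when an event~$e$ is observed, and show that it grows with~$e$.
In Section~\ref{sec:change} we find that revision is always the closure of $K_e$ together with the new information.
BR7 then follows from the monotonicity of closure, and neither of its sides has to be computed.
The same section gives a criterion for BR4 and BR8 for models generated by accept statements, which we apply to propositional models in Section~\ref{sec:propositional} and to full conditional previsions in Section~\ref{sec:previsional}.

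Several ingredients are borrowed.
Revising by first discarding beliefs and then expanding is Levi's idea \cite{levi}, and a version of his identity for Desirability-Indifference models, using complemented events, appears in \cite{di}.
Conditioning by restriction to called-off gambles is standard \cite{walley,exchangeability}.
The decomposition $u=eu+(u-eu)$, the comparison of called-off unit options in Equation~\eqref{eq:order} and its use for conditionability, and the passage to a union of conditioning events in the proof of Proposition~\ref{prop:previsional} all occur in the proofs in \cite{ad}.
The simplification lies in organising them around $K_e$ and the criterion.
We use no result of \cite{ad}, and the proofs of our propositions are collected in the Appendix.

\section{Accept-Desirability models}\label{sec:models}
\emph{Options} are the elements of a real linear space~$\U$.
A \emph{convex cone} is a set of options that is closed under addition and under multiplication by strictly positive reals.
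An \emph{assessment} is a pair $(A,D)$ with $D\subseteq A\subseteq\U$, where $A$ contains the \emph{acceptable} and $D$ the \emph{desirable} options.\footnote{In \cite{ad} this pair is written as $\langle A;-D\rangle$.}
Inclusions, unions and intersections of assessments are taken componentwise.

\subsection{The background}
We fix a \emph{background} assessment $V=(A_0,D_0)$ of convex cones with $0\in A_0\setminus D_0$ and $A_0+D_0\subseteq D_0$, and write $u\geq v$ for $u-v\in A_0$.
We assume that there is a \emph{unit option} $\one\in D_0$ such that every $v\in D_0$ satisfies $v\geq\alpha\one$ for some real $\alpha>0$.
These requirements are part of BG1--BG3 in \cite{ad}.

A convex cone $C\supseteq A_0$ is upward closed for $\geq$, and satisfies
\begin{equation}\label{eq:unit}
0\in C+D_0\iff-\one\in C.
\end{equation}
Indeed, if $-v\in C$ with $v\geq\alpha\one$ and $\alpha>0$, then $-\alpha\one\in C$; the converse holds because $\one\in D_0$.

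\subsection{Models and closure}
An assessment $M=(A,D)$ is an \emph{Accept-Desirability model}, or \emph{AD-model}, if
\begin{enumerate}[label={\upshape AD\arabic*.},leftmargin=*]
\item $V\subseteq M$;
\item $0\notin D$;
\item $A$ and $D$ are convex cones;
\item $A+D\subseteq D$.
\end{enumerate}
In particular, no AD-model accepts $-\one$.
The AD-models and the contradictory assessment $(\U,\U)$ are called \emph{closed}.
Intersections of closed assessments are closed, so each assessment~$S$ is included in a smallest closed one, $\cl(S)$.
This closure is monotone, and $\cl(\cl(S)\cup T)=\cl(S\cup T)$.
We call $S$ \emph{consistent} if $\cl(S)$ is an AD-model.

We call an AD-model \emph{plain} if $D=A+D_0$.
These are the models generated by accept statements alone: if $C\supseteq A_0$ is a convex cone with $-\one\notin C$, then $(C,C+D_0)$ is an AD-model by Equation~\eqref{eq:unit}, and it equals $\cl(C,\emptyset)$ by AD1 and AD4.
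An inclusion between plain models holds as soon as it holds for their acceptable options.

\begin{aside}{Classical probability}
The options are the \emph{gambles}, or bounded real maps, on a non-empty set $\X$ of states.
The background is given by $A_0=\{f:\inf f\geq0\}$ and $D_0=\{f:\inf f>0\}$, and $\one$ is the constant gamble~$1$.
\end{aside}

\section{Events}\label{sec:events}
We identify an \emph{event} $e$ with the linear map $u\mapsto eu$ on $\U$ that calls off options, and denote its kernel by~$I_e$.
We write $g\sqsubseteq e$ if $g=ge=eg$.
The collection of events is assumed to contain the identity $\id$, and to satisfy the following conditions for all events $e,g,e_1,e_2$:
\begin{enumerate}[label={\upshape(\alph*)},leftmargin=*]
\item $ee=e$ and $e\one\leq\one$, and $u\geq0$ implies $eu\geq0$;
\item $I_e\subseteq I_g$ implies $g\sqsubseteq e$;
\item there is an event $e_1\sqcap e_2$ with kernel $I_{e_1}+I_{e_2}$.
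\end{enumerate}
All of this is contained in the axioms E1--E8 of \cite{ad}.\footnote{Only (b) is not literally among them. Axiom E6 requires $g\sqsubseteq e$ whenever $eu\neq0$ for all $u$ such that $gu\geq0$ and $gu\neq0$. This premise holds if $I_e\subseteq I_g$.}
By~(b) we have $e_1\sqcap e_2\sqsubseteq e_1$ and $\id\sqcap e=e$.
Moreover, by~(a),
\begin{equation}\label{eq:order}
g\sqsubseteq e\implies g\U\subseteq e\U\text{ and }g\one=e(g\one)\leq e\one.
\end{equation}

\begin{aside}{Classical probability \textup{(continued)}}
The events are the maps $f\mapsto\ind{E}f$, where $\ind{E}$ is the indicator of a set $E\subseteq\X$, and we denote them simply by~$E$.
The kernel $I_E$ consists of the gambles that vanish on~$E$.
The relation $\sqsubseteq$ is inclusion, and $\sqcap$ is intersection.
\end{aside}

\section{Conditioning on an event}\label{sec:conditioning}
Fix an AD-model $M=(A,D)$.
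The following definitions are those of \cite{ad}.
The observation of $e$ is represented by the assessment $M_e\coloneqq(I_e,\emptyset)$.
For any set of options $C$, let $C\Vert e\coloneqq\{u:eu\in C\}$.
The model $M$ is \emph{conditionable} on $e$ if $0\notin A\Vert e+D_0$, and its \emph{conditional} is then
\[
M|e\coloneqq\bigl(A\Vert e,\;D\Vert e\cup(A\Vert e+D_0)\bigr).
\]
To these we add the \emph{retained part} of $M$:
\[
K_e\coloneqq
\begin{cases}
(A\cap e\U,\;D\cap e\U)&\text{if $M$ is conditionable on $e$,}\\
(\emptyset,\emptyset)&\text{otherwise.}
\end{cases}
\]

\begin{proposition}\label{prop:conditioning}
Let $M=(A,D)$ be an AD-model, and let $e$ and $g$ be events.
\begin{enumerate}[label={\upshape(\roman*)},leftmargin=*]
\item $M$ is conditionable on $e$ if and only if $-e\one\notin A$.
\item In that case $M|e$ is an AD-model, and $M|e=\cl(K_e\cup M_e)$.
\item If $g\sqsubseteq e$, then $K_g\subseteq K_e$.
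\item If $M$ is plain and conditionable on $e$, then $M|e$ is plain.
\end{enumerate}
\end{proposition}

\section{Conditioning as belief change}\label{sec:change}

\subsection{Belief expansion}
The \emph{expansion} of a closed assessment $N$ by $e$ is $\Exp(N|e)\coloneqq\cl(N\cup M_e)$.
For an AD-model $M=(A,D)$, the pair $(A+I_e,D+I_e)$ lies between $M\cup M_e$ and its closure, and satisfies AD1, AD3 and AD4.
Only AD2 is in question, so
\begin{equation}\label{eq:consistency}
M\cup M_e\text{ is consistent}\iff D\cap I_e=\emptyset,
\end{equation}
and in that case $\Exp(M|e)=(A+I_e,D+I_e)$.
This agrees with the expression for expansion in \cite{ad}.

\subsection{Belief revision}
The \emph{revision} operator of \cite{ad} is
\[
\Rev(M|e)\coloneqq
\begin{cases}
M|e&\text{if $M$ is conditionable on $e$,}\\
\cl(M_e)&\text{otherwise.}
\end{cases}
\]
By Proposition~\ref{prop:conditioning}(ii), its two branches are instances of one formula:
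\begin{equation}\label{eq:levi}
\Rev(M|e)=\cl(K_e\cup M_e).
\end{equation}
A convex cone includes two linear subspaces exactly when it includes their sum, and therefore
\begin{equation}\label{eq:iterated}
\Exp(\Rev(M|e_1)|e_2)=\cl(K_{e_1}\cup M_{e_1}\cup M_{e_2})=\cl(K_{e_1}\cup M_{e_1\sqcap e_2}).
\end{equation}

We say that $M$ \emph{satisfies} one of the following axioms if the statement holds for all events $e,e_1,e_2$.\footnote{The numbering is that of \cite{ad}. Axiom BR6 concerns replacing the new information by its closure. It is set aside there because the operator takes events as input, and we do the same.}
\begin{itemize}[leftmargin=3em]
\item[BR1.] $\Rev(M|e)$ is closed.
\item[BR2.] $M_e\subseteq\Rev(M|e)$.
\item[BR3.] $\Rev(M|e)\subseteq\Exp(M|e)$.
\item[BR4.] If $M\cup M_e$ is consistent, then $\Exp(M|e)\subseteq\Rev(M|e)$.
\item[BR5.] If $M_e$ is consistent, then so is $\Rev(M|e)$.
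\item[BR7.] $\Rev(M|e_1\sqcap e_2)\subseteq\Exp(\Rev(M|e_1)|e_2)$.
\item[BR8.] If $\Rev(M|e_1)\cup M_{e_2}$ is consistent, then $\Exp(\Rev(M|e_1)|e_2)\subseteq\Rev(M|e_1\sqcap e_2)$.
\end{itemize}
The main result of \cite{ad} can now be read off from Equations~\eqref{eq:levi} and~\eqref{eq:iterated}.

\begin{proposition}\label{prop:main}
Every AD-model satisfies \textup{BR1, BR2, BR3, BR5} and \textup{BR7}.
\end{proposition}

Since $\Rev(M|\id)=M$, axiom BR4 is the case $e_1=\id$ of BR8.
For plain models, both come down to whether acceptable options remain acceptable when they are called off.

\begin{proposition}\label{prop:criterion}
Let $M=(A,D)$ be a plain AD-model, and let $e_1,e_2$ be events such that $\Rev(M|e_1)\cup M_{e_2}$ is consistent.
The inclusion in \textup{BR8} holds if and only if either $M$ is not conditionable on $e_1$, or
\[
(e_1\sqcap e_2)u\in A\quad\text{for all }u\in A\cap e_1\U.
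\]
In particular, if $M\cup M_e$ is consistent, then the inclusion in \textup{BR4} holds if and only if $eA\subseteq A$.
\end{proposition}

\begin{aside}{Counterexample for \textup{BR4} and \textup{BR8}}
On $\X=\{1,2,3,4\}$, let $M$ be the plain model with $A=\{f:f(1)\geq0\text{ and }f(2)+f(3)\geq0\}$, and let $F=\{1,2\}$.
Every desirable gamble is positive in state~$1$, so $M\cup M_F$ is consistent.
The gamble $f=(0,-1,1,0)$ belongs to $A$ and $\ind{F}f=(0,-1,0,0)$ does not, so BR4 fails.
For $E=\{1,2,3\}$ we have $A\Vert E=A$ and hence $\Rev(M|E)=M$.
So BR8 fails for the pair $(E,F)$ as well as for $(\X,F)$.
\end{aside}

\section{Special case: propositional AD-models}\label{sec:propositional}
From here on the options are gambles.
A consistent and deductively closed set of propositions corresponds to a \emph{proper filter} $\F$: a non-empty collection of non-empty subsets of $\X$ that is closed under finite intersections and supersets.
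Its \emph{propositional AD-model} $M_\F=(A,D)$ is given by
\[
A=\{f:\{f\geq0\}\in\F\}
\quad\text{and}\quad
D=\{f:\{f\geq\alpha\}\in\F\text{ for some }\alpha>0\}.
\]
Here $A\supseteq A_0$ is a convex cone, $-1\notin A$ and $D=A+D_0$, so $M_\F$ is a plain AD-model.
The filter generated by $\F$ and an event $E$ is $\F_E\coloneqq\{B\subseteq\X:B\cup E^c\in\F\}$, which is proper if and only if $E^c\notin\F$.

\begin{proposition}\label{prop:propositional}
Every propositional AD-model $M_\F$ satisfies all seven axioms.
For non-empty $E$, the revision $\Rev(M_\F|E)$ is the propositional AD-model of $\F_E$ if $E^c\notin\F$, and that of $\{B\subseteq\X:E\subseteq B\}$ otherwise.
\end{proposition}

\noindent This recovers \cite[Propositions~14 and~15]{ad}: on propositional models the operator is full meet revision.

\section{Special case: coherent full conditional previsions}\label{sec:previsional}

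\subsection{Full previsional AD-models}
A \emph{coherent full conditional prevision} $P$ assigns a real number $P(f|B)$ to each gamble $f$ and each non-empty $B\subseteq\X$, in such a way that
\begin{enumerate}[label={\upshape CC\arabic*.},leftmargin=*]
\item $\inf_Bf\leq P(f|B)\leq\sup_Bf$;
\item $P(\cdot|B)$ is linear;
\item $P(\ind{C}f|B)=P(f|B\cap C)P(\ind{C}|B)$ whenever $B\cap C\neq\emptyset$.
\end{enumerate}
By CC1 and CC2, $P(f|B)$ depends only on the values of $f$ on $B$, and is monotone in them.
We abbreviate $P(\ind{C}|B)$ to $P(C|B)$, and $P(C|\X)$ to $P(C)$.
The \emph{full previsional AD-model} of \cite{ad} is $M_P\coloneqq\cl(L,\emptyset)$, where
\[
L\coloneqq\{\ind{B}(f-P(f|B)+\epsilon):f\in\U,\ \emptyset\neq B\subseteq\X,\ \epsilon>0\}.
\]
To describe it, we call a non-empty set $B$ a \emph{witness} for a gamble $f$ if $P(f|B)>0$ and $f\geq0$ outside~$B$.
Let $W$ be the set of gambles that have a witness.
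By CC1, $W$ contains no gamble $f\leq0$.

\begin{proposition}\label{prop:previsional}
$M_P$ is the plain AD-model whose set of acceptable gambles is $W\cup\{0\}$, and it is conditionable on every non-empty event~$E$.
In $\Rev(M_P|E)$, a gamble $f$ is acceptable if and only if $\ind{E}f$ is zero or has a witness $B\subseteq E$, and desirable if and only if $P(f|E)>0$.
\end{proposition}

\subsection{Belief revision for full previsional AD-models}
According to \cite[Proposition~23]{ad}, every $M_P$ satisfies BR4 and BR8.
This is not so.

\begin{aside}{Counterexample for \textup{BR4} with a full conditional prevision}
Let $\X=\{1,2,3\}$.
Let $P(f|B)$ be $f(1)$ if $1\in B$, and the average of $f$ over $B$ otherwise.
CC1 and CC2 are clear.
Both sides of CC3 equal $f(1)$ if $1\in B\cap C$ and vanish if $1\in B\setminus C$, and for $1\notin B$ it is Bayes' Rule for a uniform distribution.

Take $F=\{1,2\}$.
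The desirable gambles of $M_P$ are those with $f(1)>0$, so $M_P\cup M_F$ is consistent.
The gamble $h=(0,-1,2)$ belongs to $L$, as we see by taking $f=h$, $B=\{2,3\}$ and $\epsilon=\frac12$.
It is therefore acceptable in $\Exp(M_P|F)$.
It is not acceptable in $\Rev(M_P|F)$, because $\ind{F}h=(0,-1,0)\notin W\cup\{0\}$.
\end{aside}

The error lies in the necessity half of \cite[Proposition~21]{ad}, which asserts that the consistency of $M_P\cup M_F$ forces $P(F|B)=1$ for every $B$ that meets~$F$.
Its proof passes from
\[
\sup_F\,\ind{B}\bigl(P(F|B)+\epsilon-\ind{F}\bigr)\geq0
\]
to $P(F|B)+\epsilon-1\geq0$.
But this gamble vanishes on $F\setminus B$, so the step is justified only when $F\subseteq B$.
In our counterexample, $P(F|\{2,3\})=\frac12$.
Propositions~22 and~23 of \cite{ad} inherit the error.

The condition found there does have a role: given consistency, it says exactly when revision and expansion agree.
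It is essentially the superiority condition in van Fraassen's definition of belief cores \cite{fraassen}.

\begin{proposition}\label{prop:exact}
Let $P$ be a coherent full conditional prevision, and let $E,F\subseteq\X$ with $E\neq\emptyset$.
\begin{enumerate}[label={\upshape(\roman*)},leftmargin=*]
\item $\Rev(M_P|E)\cup M_F$ is consistent if and only if $P(F|E)=1$.
\item In that case, the inclusion in \textup{BR8} holds for $(E,F)$ if and only if $P(F|B)=1$ for every $B\subseteq E$ that meets~$F$.
\item $M_P$ satisfies \textup{BR4} if and only if it satisfies \textup{BR8}, if and only if there is at most one $x\in\X$ with $P(\{x\})=0$.
\end{enumerate}
\end{proposition}

\noindent Only countably many states can have positive probability.
So on an uncountable $\X$, every full previsional AD-model violates both axioms.

The axioms can be restored by making the gambles in $L$ desirable, rather than merely acceptable.

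\begin{proposition}\label{prop:strict}
For every coherent full conditional prevision $P$, the assessment $M_P^*\coloneqq\cl(L,L)$ is the AD-model $(W\cup\{0\},W)$, and it satisfies all seven axioms.
\end{proposition}

\noindent The two models $M_P$ and $M_P^*$ accept the same gambles.
The repair is a weak one, however, because $M_P^*$ is consistent with no observation other than $\X$, so that BR4 holds trivially.
This phenomenon was already observed for Desirability-Indifference models in \cite[Section~5]{di}.

\section{Conclusion}
The five generally valid axioms follow from the description of revision as the closure of the new information and a retained part that grows with the event.
For plain models, the other two ask that calling off should preserve acceptability.
Propositional models always have this property.
A full conditional prevision with two null states does not: it accepts a trade of a loss in one of them against a gain in the other, and an event of probability one can remove the gain while leaving the loss.
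So BR4 and BR8 can fail for this operator even when all conditional probabilities are precise.

\appendix
\section{Proofs}

\subsection{For Section~\ref{sec:conditioning}}

\begin{proof}[Proof of Proposition~\ref{prop:conditioning}]
(i) Since $e$ is linear and maps $A_0$ into itself, $A\Vert e$ is a convex cone that includes~$A_0$.
Apply Equation~\eqref{eq:unit} to it.

(ii) Each of $D\Vert e$ and $A\Vert e+D_0$ is a subset of $A\Vert e$ that omits $0$, and is stable under positive scaling and under adding elements of $A\Vert e$.
The same is then true of their union, which also includes~$D_0$.
So $M|e$ is an AD-model.
It includes $K_e\cup M_e$, because $e$ is the identity on $e\U$ and zero on~$I_e$.
Conversely, write $u=eu+(u-eu)$, where $u-eu\in I_e$.
This shows that in $\cl(K_e\cup M_e)$ the option $u$ is acceptable if $eu\in A$, and desirable if $eu\in D$.
By AD1 and AD4, the options in $A\Vert e+D_0$ are then desirable there too.

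(iii) If $K_g$ is not empty, then $-g\one\notin A$ by~(i).
Equation~\eqref{eq:order} gives $-e\one\leq-g\one$, so $-e\one\notin A$ and $M$ is conditionable on~$e$.
Now use $g\U\subseteq e\U$.

(iv) Let $u\in D\Vert e$.
Then $eu=a+v$ with $a\in A$ and $v\geq\alpha\one\geq\alpha e\one$ for some $\alpha>0$.
Hence $e(u-\alpha\one)\geq a$, so $u-\alpha\one\in A\Vert e$ and $u\in A\Vert e+D_0$.
\end{proof}

\subsection{For Section~\ref{sec:change}}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Equation~\eqref{eq:levi} gives BR1 and BR2, and also BR3 because $K_e\subseteq M$.
BR5 holds because $\Rev(M|e)$ is either the AD-model $M|e$ or $\cl(M_e)$.
For BR7, let $g=e_1\sqcap e_2$.
Then $K_g\subseteq K_{e_1}$ by Proposition~\ref{prop:conditioning}(iii), so Equations~\eqref{eq:levi} and~\eqref{eq:iterated} give
\[
\Rev(M|g)=\cl(K_g\cup M_g)\subseteq\cl(K_{e_1}\cup M_g)=\Exp(\Rev(M|e_1)|e_2).\qedhere
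\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Let $e=e_1$ and $g=e_1\sqcap e_2$.
The left-hand side of the inclusion in BR8 is $N=\cl(K_e\cup M_g)$, which is an AD-model by assumption.
If $M$ is not conditionable on $e$, then $N=\cl(M_g)\subseteq\Rev(M|g)$.

Suppose that $M$ is conditionable on~$e$.
It is then conditionable on $g$ as well: otherwise $-g\one\in A\cap e\U$, and $N$ would accept $-g\one+(g\one-\one)=-\one$.
Since $M|g$ is closed and includes $M_{e_2}$, the inclusion in BR8 is equivalent to $M|e\subseteq M|g$.
Both models are plain, so this means that $eu\in A$ implies $gu\in A$, for all options~$u$.
As $gu=g(eu)$, this is the stated condition.
\end{proof}

\subsection{For Section~\ref{sec:propositional}}

\begin{proof}[Proof of Proposition~\ref{prop:propositional}]
The identity $\{\ind{E}f\geq0\}=\{f\geq0\}\cup E^c$ shows that $\ind{E}A\subseteq A$ for every event~$E$.
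Propositions~\ref{prop:main} and~\ref{prop:criterion} now give all seven axioms.

The same identity shows that $A\Vert E=\{f:\{f\geq0\}\in\F_E\}$, and, for $f=-1$, that $M_\F$ is conditionable on $E$ exactly when $E^c\notin\F$.
The conditional is then plain, and so equals $M_{\F_E}$.
Otherwise the revision is $\cl(M_E)$, which equals $\Rev(V|E)$ by Equation~\eqref{eq:levi}.
Since $V$ is the propositional AD-model of the filter $\{\X\}$, the first case identifies this as the model of $\{B\subseteq\X:E\subseteq B\}$.
\end{proof}

\subsection{For Section~\ref{sec:previsional}}

\begin{proof}[Proof of Proposition~\ref{prop:previsional}]
If $B_1,B_2$ are witnesses for $f_1,f_2$, then $B=B_1\cup B_2$ is a witness for $f_1+f_2$.
Indeed, $f_i\geq\ind{B_i}f_i$ and $P(B_1|B)+P(B_2|B)\geq1$, so CC3 gives
\[
P(f_1+f_2|B)\geq P(f_1|B_1)P(B_1|B)+P(f_2|B_2)P(B_2|B)>0.
\]
Hence $W$ is a convex cone.
It contains every non-zero $f\geq0$, with a singleton as witness, and it includes~$L$.
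Moreover $W\subseteq L+A_0$: if $B$ is a witness for $f$, then $f\geq\ind{B}f$, and $\ind{B}f\in L$ with $\epsilon=P(f|B)$.
So $W\cup\{0\}$ is the smallest convex cone that includes $L\cup A_0$.
It contains $-\ind{E}$ for no non-empty $E$.
Taking $E=\X$ identifies $M_P$ as the stated plain model, and Proposition~\ref{prop:conditioning}(i) then gives conditionability.

If $B$ is a witness for $\ind{E}f$, then $B$ meets $E$ by CC1, and $0<P(\ind{E}f|B)=P(f|B\cap E)P(E|B)$.
So $B\cap E$ is a witness too, which gives the acceptable gambles of $\Rev(M_P|E)$.
They all satisfy $P(f|E)\geq0$, because a witness $B\subseteq E$ yields $P(f|E)\geq P(f|B)P(B|E)$.
Since $\Rev(M_P|E)$ is plain, its desirable gambles satisfy $P(f|E)>0$.
Conversely, if $P(f|E)>\alpha>0$, then $E$ is a witness for $\ind{E}(f-\alpha)$, so $f=(f-\alpha)+\alpha$ is desirable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
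A gamble $f\in I_F$ satisfies $|f|\leq c\,\ind{F^c}$ for some real~$c$.
So for non-empty $B$,
\begin{equation}\label{eq:null}
P(F|B)=1\iff P(f|B)=0\text{ for all }f\in I_F.
\end{equation}

(i) By Equation~\eqref{eq:consistency} and Proposition~\ref{prop:previsional}, consistency means that $P(\cdot|E)$ is nowhere positive on the linear space~$I_F$.
Now use Equation~\eqref{eq:null}.

(ii) By Proposition~\ref{prop:criterion}, the inclusion holds if and only if $\ind{F}f\in W\cup\{0\}$ for every $f\in W$ that vanishes outside~$E$.
Assume the stated condition.
Any such $f$ has a witness $B\subseteq E$ by Proposition~\ref{prop:previsional}.
If $B$ misses $F$, then $\ind{F}f\geq0$.
If $B$ meets $F$, then $P(\ind{F}f|B)=P(f|B)>0$ by Equation~\eqref{eq:null}, so $B$ is a witness for $\ind{F}f$.

Conversely, suppose that $B\subseteq E$ meets $F$ and that $P(F|B)<c<1$.
Then $f=\ind{B}(c-\ind{F})$ vanishes outside $E$ and has witness $B$, while $\ind{F}f=(c-1)\ind{B\cap F}\notin W\cup\{0\}$.

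(iii) We know that BR8 implies BR4.
Suppose that $x\neq y$ both have probability zero.
Let $B=\{x,y\}$, and name the two states so that $P(\{x\}|B)\leq\frac12$.
The event $F=\X\setminus\{y\}$ has probability one and meets $B$, but $P(F|B)\leq\frac12$.
So BR4 fails, by (i) and~(ii) with $E=\X$.

Finally, suppose that at most one state has probability zero.
For $E=\emptyset$ the premise of BR8 fails, because $M_\emptyset$ accepts $-1$.
So let $E\neq\emptyset$ and $P(F|E)=1$, and let $B\subseteq E$ meet~$F$.
By (i) and~(ii) it is enough to show that $P(F|B)=1$.
This is clear if $B$ is a singleton.
Otherwise $P(B)>0$, and it follows from
\[
P(F^c|B)P(B)=P(B\setminus F)\leq P(E\setminus F)=P(F^c|E)P(E)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
We have seen that $W$ is a convex cone that omits $0$ and includes $A_0\setminus\{0\}$, so $(W\cup\{0\},W)$ is an AD-model.
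It equals $\cl(L,L)$ because $L\subseteq W\subseteq L+A_0$.
By Proposition~\ref{prop:main}, it remains to check BR8 for each pair $(E,F)$.
If $E\subseteq F$, its two sides coincide by Equations~\eqref{eq:levi} and~\eqref{eq:iterated}.
Otherwise $E\neq\emptyset$, so $M_P^*$ is conditionable on~$E$.
The gamble $\ind{E\setminus F}\in I_F$ is then desirable in $\Rev(M_P^*|E)$, and the premise of BR8 fails by Equation~\eqref{eq:consistency}.
\end{proof}

\end{document}
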